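\documentclass[final,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\rank}{rank}

\title{On the smallest offset angles of the least-squares projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a bounded operator on a separable complex Hilbert space. The offset angle $\theta_n$ of a trial space $X_n$, introduced by Du and Du, is the largest canonical angle between $T^\dagger T(X_n)$ and $T^*T(X_n)$. We ask how small it can be when the $X_n$ approximate the whole space. The answer is given by $\omega(T)=\frac14\int m(\lambda)\,d\lambda/\lambda$, where $m$ is the absolutely continuous spectral multiplicity of $T^*T$. The least possible value of $\liminf\theta_n\dim X_n$ is exactly $\omega(T)$, and a convergent method on nested spaces attains it. A convergent method with at most $r\ge1$ nonzero canonical angles at every step exists if and only if $\omega(T)<\infty$ and the continuous part of $T^*T$ has multiplicity at most $r$. In that case the best asymptotic stability constant, over trial spaces that need not be nested, is $\cosh(\omega(T)/r)$. For Gaussian deconvolution on the line it follows that the method fails to converge in every orthonormal basis that makes $T^*T$ a band matrix.
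\end{abstract}

\section{Introduction}

The least-squares projection method solves an operator equation approximately by minimizing the residual over a finite-dimensional trial space. It may diverge, as the examples of Seidman \cite{Se} and Du \cite{Du} show. Most of its theory decides whether given trial spaces lead to convergence (see Kindermann \cite{Ki} for a review). Du and Du \cite{DD} attached an angle to each trial space, showed that it controls the error, and recommended spaces that make it small. Here we determine how small it can be made.

Let $X$ and $Y$ be complex Hilbert spaces, with $X$ separable, and let $T\in\mathcal B(X,Y)$ have infinite rank. We write $T^\dagger$ for the Moore--Penrose inverse, $\mathcal N(T)$ for the kernel, $P_V$ for the orthogonal projection onto $V$, and $w\otimes w$ for $\langle\,\cdot\,,w\rangle w$. Suppose that $X_n\subseteq X$ are finite-dimensional and $P_{X_n}\to I$ strongly, and put $T_n:=TP_{X_n}$. Following \cite{DD}, we call $\{(X_n,T_n)\}$ an \emph{LPA} (least-squares projection approximation). It is \emph{convergent} if $T_n^\dagger y\to T^\dagger y$ for every $y$ in the domain of $T^\dagger$. This is equivalent to $\sup_n\|T_n^\dagger T\|<\infty$; see \cite[Section 2]{DD}.

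Set
\[
H:=\mathcal N(T)^\perp,\qquad A:=T^*T|_H,\qquad V_n:=T^\dagger T(X_n)=P_H(X_n).
\]
Then $A$ is positive and injective, $T^*T(X_n)=AV_n$, and $P_{V_n}\to I$ strongly on $H$. Discarding finitely many terms, we assume $V_n\ne\{0\}$. Denote the canonical angles between $V_n$ and $AV_n$ by
\[
\tfrac\pi2>\theta_{n,1}\ge\theta_{n,2}\ge\dots\ge0 .
\]
The \emph{offset angle} of \cite{DD} is $\theta_n:=\theta_{n,1}$. By \cite[Section 3]{DD}, $P_HT_n^\dagger T$ is the projection onto $V_n$ along $(AV_n)^\perp$. Its norm is $\sec\theta_n$, so
\begin{equation}\label{stab}
\|T_n^\dagger T\|\ge\sec\theta_n .
\end{equation}
We call the LPA \emph{split} if $X_n=N_n\oplus V_n$ with $N_n\subseteq\mathcal N(T)$. Then $T_n^\dagger$ has range $V_n$, and therefore
\begin{equation}\label{split}
\|T_n^\dagger T\|=\sec\theta_n,\qquad
\|T_n^\dagger y-T^\dagger y\|\le\sec\theta_n\,\dist(T^\dagger y,X_n).
\end{equation}

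For compact $T$, singular vectors give $\theta_n=0$. But $\theta_n=0$ forces $V_n$ to be spanned by eigenvectors of $A$, so continuous spectrum makes some offset unavoidable. We study the least offset under two natural constraints. One is on the dimension of $X_n$. The other is on the \emph{offset rank}
\[
r_n:=\#\{j:\theta_{n,j}>0\}=\dim(V_n+AV_n)-\dim V_n .
\]
The offset rank generalizes bandwidth. If $\langle T^*Te_j,e_k\rangle=0$ for $|j-k|>r$ in an orthonormal basis, and $X_n=\operatorname{span}\{e_1,\dots,e_n\}$, then $r_n\le r$. The same bound holds for block Krylov spaces of $T^*T$ with $r$ starting vectors.

Let $m$ be the multiplicity function of the absolutely continuous part of $A$, and define
\[
d\nu:=\frac{d\lambda}{\lambda},\qquad
\omega(T):=\frac14\int_0^\infty m\,d\nu\in[0,\infty].
\]
This one number answers both questions:
\begin{itemize}
\item For given dimension, the optimal offset angle is asymptotically $\omega(T)/\dim X_n$ when $0<\omega(T)<\infty$. The rate $o(1/\dim X_n)$ is possible exactly when $T^*T$ has no absolutely continuous spectrum.
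\item For offset rank at most $r$, the optimal limit of $\sin\theta_n$ is $\tanh(\omega(T)/r)$, provided that $\omega(T)<\infty$ and the continuous part of $A$ has multiplicity at most $r$. Otherwise no such LPA converges.
\end{itemize}

The closest earlier results come from spectral theory. Voiculescu \cite{Vo1}, \cite[Section 7]{Vo2} proved that the least limiting trace norm of the commutators of a self-adjoint operator with finite-rank positive contractions increasing to $I$ is $\frac1\pi\int m\,d\lambda$. For Jacobi matrices, Deift and Simon \cite{DS} and Poltoratski and Remling \cite{PR} bounded the measure of the absolutely continuous spectrum in terms of the off-diagonal entries, with the constant $4$; see also \cite{SS,Re2}. Kutsenko \cite{Ku} obtained a trace-norm bound for the spectrum of periodic block Jacobi matrices. Voiculescu's constant is not the sharp one for projections (Corollary \ref{cor}), and the other results concern a prescribed matrix representation. Our lower bound holds for arbitrary trial spaces and arbitrary multiplicity, and we show that it is attained for each individual operator.

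Our main theorems are the following. In all of them $T$ is as above, and its kernel may have any dimension.

\begin{theorem}\label{th1}
Every LPA for $T$ satisfies
\[
\liminf_{n\to\infty}\sum_j\artanh(\sin\theta_{n,j})\ge\omega(T).
\]
\end{theorem}

\begin{theorem}\label{th2}
{\rm(a)} Every LPA for $T$ satisfies $\liminf_n\theta_n\dim X_n\ge\omega(T)$.

{\rm(b)} There is a convergent split LPA with $X_1\subseteq X_2\subseteq\cdots$ such that
\[
\theta_n\to0\quad\text{and}\quad\theta_n\dim X_n\to\omega(T).
\]
\end{theorem}

\begin{theorem}\label{th3}
Let $r\ge1$ be an integer.

{\rm(a)} If an LPA for $T$ has $r_n\le r$ for all $n$, then the continuous part of $A$ has multiplicity at most $r$, and
\[
\liminf_{n\to\infty}\|T_n^\dagger T\|\ge\liminf_{n\to\infty}\sec\theta_n\ge\cosh\frac{\omega(T)}r .
\]

{\rm(b)} If the continuous part of $A$ has multiplicity at most $r$ and $\omega(T)<\infty$, then there is a convergent split LPA with $r_n\le r$ for all $n$ and
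\[
\|T_n^\dagger T\|=\sec\theta_n\to\cosh\frac{\omega(T)}r .
\]
\end{theorem}

\begin{remark}
The dimensions in Theorem \ref{th2}(b) may increase by large jumps. The spaces in Theorem \ref{th3}(b) are not claimed to be nested.
\end{remark}

Sections 2, 3 and 4 prove the three theorems in turn. Section 5 gives examples and a consequence for commutators, and Section 6 concludes.

\section{Proof of Theorem \ref{th1}}

We shall remove the offset by a positive finite-rank perturbation of $A$, and then bound the spectral shift of that perturbation from below. This takes four lemmas.

The eigenvalues of an invertible matrix $D$ with $\Ima D:=(D-D^*)/2i\ge0$ have arguments in $[0,\pi]$. Let $\Arg D$ be the sum of these arguments. It depends continuously on $D$ and is an argument of $\det D$.

\begin{lemma}\label{arg}
Let $D$ be an invertible $p\times p$ matrix with $\Ima D\ge0$, and let $\Phi$ be a $p\times k$ matrix with $\Ima(\Phi^*D\Phi)>0$. Then $\Arg(\Phi^*D\Phi)\le\Arg D$, with equality if $p=k$.
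\end{lemma}

\begin{proof}
On the connected group $GL_p(\mathbb C)$, the function $\Psi\mapsto\Arg(\Psi^*D\Psi)-\Arg D$ is continuous with values in $2\pi\mathbb Z$, so it vanishes. Since $\Phi$ is injective, this settles the case $p=k$. It also lets us assume that $\Phi^*D\Phi$ is the upper left block $D_{11}$ of $D$. By continuity we may assume $\Ima D>0$.

The Schur complement $D/D_{11}$ is the inverse of a diagonal block of $D^{-1}$, so it has positive imaginary part. The function $\Arg D-\Arg D_{11}-\Arg(D/D_{11})$ is continuous on the convex set $\{\Ima D>0\}$, has values in $2\pi\mathbb Z$, and vanishes at $iI$. Hence it is zero, and the inequality follows.
\end{proof}

The next lemma is Krein's representation of the perturbation determinant; see \cite[Chapter 8]{Ya}.

\begin{lemma}\label{krein}
Let $M:\mathbb C^p\to H$ be linear, and let the spectra of $A$ and $A+MM^*$ lie in $[\alpha,\beta]$. Put $L(z):=I+M^*(A-z)^{-1}M$. Then $L(\lambda+i0)$ exists and is invertible for almost every $\lambda$. The spectral shift function $\xi(\lambda):=\pi^{-1}\Arg L(\lambda+i0)\in[0,p]$ vanishes outside $[\alpha,\beta]$, and
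\begin{equation}\label{det}
\det L(z)=\exp\int_\alpha^\beta\frac{\xi(\lambda)}{\lambda-z}\,d\lambda\qquad(z\notin[\alpha,\beta]).
\end{equation}
\end{lemma}

The following lemma is the main step. The use of bounded harmonic functions to average a rapidly oscillating Green function goes back to Breimesser and Pearson \cite{BP}; see also Remling \cite{Re1}. The value $\frac12$ is familiar from the $\xi$ function of reflectionless operators \cite{GS}.

\begin{lemma}\label{half}
Let $M_n:\mathbb C^{p_n}\to H$ satisfy $M_nM_n^*\to0$ strongly. Suppose that $B_n:=A+M_nM_n^*$ has a finite-dimensional invariant subspace $U_n$, and that $P_{U_n}\to I$ strongly. Let $\xi_n$ be the corresponding spectral shift functions.

{\rm(a)} $\liminf_n\int_0^\infty\xi_n\,d\nu\ge\frac12\int_0^\infty m\,d\nu$.

{\rm(b)} If $p_n=1$ for all $n$, then $\int_S\xi_n\,d\nu\to\frac12\nu(S)$ for every Borel set $S\subseteq\{m\ge1\}$ with $\nu(S)<\infty$.
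\end{lemma}

\begin{proof}
Fix $k\ge1$ and put $E_k:=\{m\ge k\}$. By the spectral theorem, $A$ has a direct summand that is multiplication by $\lambda$ on $L^2(E_k;\mathbb C^k)$. The embedding $F:\mathbb C^k\to H$ of the constant functions satisfies
\[
F^*(A-z)^{-1}F=\gamma(z)I,\qquad\gamma(z):=\int_{E_k}\frac{d\lambda}{\lambda-z}.
\]
For almost every $\lambda\in E_k$ we have $\gamma(\lambda+i0)=\rho(\lambda)+i\pi$ with $\rho(\lambda)$ real. Put $F_n:=P_{U_n}F$, so that $F_n\to F$ in norm, and define
\begin{gather*}
G_n(z):=F_n^*(A-z)^{-1}F_n,\qquad K_n(z):=F_n^*(B_n-z)^{-1}F_n,\\
\Phi_n(z):=M_n^*(B_n-z)^{-1}F_n .
\end{gather*}
Since $U_n$ is finite-dimensional and invariant, $K_n$ and $\Phi_n$ are rational, and $K_n$ is Hermitian on the real axis away from its poles. Two applications of the resolvent identity give $G_n(z)-K_n(z)=\Phi_n(\bar z)^*L_n(z)\Phi_n(z)$. Thus
\begin{equation}\label{cong}
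G_n(\lambda+i0)-K_n(\lambda)=\Phi_n(\lambda)^*L_n(\lambda+i0)\Phi_n(\lambda)\qquad\text{a.e.}
\end{equation}

We need two convergence statements. First, the resolvents of $B_n$ converge strongly to those of $A$, so $K_n(z)\to\gamma(z)I$ for $\Ima z>0$. Second, the entries of $G_n-\gamma I$ are Cauchy transforms of complex measures whose total variations tend to zero. Kolmogorov's weak-type inequality states that the Cauchy transform of a measure $\sigma$ has boundary values larger than $t$ in modulus on a set of length at most $C\|\sigma\|/t$. Hence $G_n(\lambda+i0)\to\gamma(\lambda+i0)I$ in measure.

Let $0<\varepsilon<1$. Let $S\subseteq E_k$ be a Borel set with $\nu(S)<\infty$ on which $|\rho-\rho_0|\le\varepsilon$ for some constant $\rho_0$, and put $\Gamma:=\rho_0+i\pi$. Outside a subset of $S$ whose $\nu$-measure tends to zero,
\[
\|G_n(\lambda+i0)-\Gamma I\|\le2\varepsilon .
\]
At these points the left side of \eqref{cong} has imaginary part at least $I$. On the convex set $\{\Ima D\ge I\}$ of $k\times k$ matrices we have $\|D^{-1}\|\le1$, so $\Arg$ is $k$-Lipschitz there. Lemma \ref{arg} now gives
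\begin{equation}\label{point}
\pi\xi_n(\lambda)\ge\Arg\bigl(\Gamma I-K_n(\lambda)\bigr)-2k\varepsilon
=k\pi-u_n(\lambda)-2k\varepsilon,
\end{equation}
where $u_n(z):=\Arg(K_n(z)-\bar\Gamma I)$. The equality holds because $K_n(\lambda)$ is Hermitian.

The functions $u_n$ are harmonic in the upper half-plane, take values in $[0,k\pi]$, and converge pointwise to $u(z):=k\arg(\gamma(z)-\bar\Gamma)$. The Poisson kernels span a dense subspace of $L^1(\mathbb R)$. So the boundary values of $u_n$ converge weak-$*$ in $L^\infty(\mathbb R)$ to those of $u$. On $S$ we have $\gamma-\bar\Gamma=\rho-\rho_0+2\pi i$, and hence $|u-k\pi/2|\le k\varepsilon$. Integrating \eqref{point}, and using $\xi_n\ge0$ on the exceptional set, we obtain
\begin{equation}\label{local}
\liminf_n\int_S\xi_n\,d\nu\ge k\bigl(\tfrac12-\varepsilon\bigr)\nu(S).
\end{equation}

(a) Partition each set $\{m=k\}$, $k<\infty$, into countably many sets $S$ of this kind. Do the same for $\{m=\infty\}$, where $k$ may be taken arbitrarily large. Sum \eqref{local} using Fatou's lemma, and let $\varepsilon\to0$.

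(b) Take $k=1$. Lemma \ref{arg} then gives equality, so $|\pi\xi_n-\pi+u_n|\le2\varepsilon$ at the points where \eqref{point} was obtained. Since $\xi_n\le1$ everywhere, we also get $\limsup_n\int_S\xi_n\,d\nu\le(\frac12+\varepsilon)\nu(S)$. Partition a general $S$ as in (a). The bound $\xi_n\le1$ allows us to sum both estimates, and we let $\varepsilon\to0$.
\end{proof}

For a nonzero finite-dimensional $V\subseteq H$, let $\theta_1\ge\theta_2\ge\cdots$ be the canonical angles between $V$ and $AV$. We write $\theta(V):=\theta_1$, so that
\begin{equation}\label{sin}
\sin\theta(V)=\max_{0\ne v\in V}\frac{\dist(Av,V)}{\|Av\|}.
\end{equation}

\begin{lemma}\label{geom}
{\rm(a)} There is a finite-rank operator $Z\ge0$ such that $(I+Z)AV=V$,
\[
\log\det(I+Z)=2\sum_j\artanh(\sin\theta_j),
\]
and $\|Zf\|\le2\|(P_V-P_{AV})f\|/(1-\sin\theta_1)$ for all $f\in H$.

{\rm(b)} If $(I+y\otimes y)AV=V$ for some $y\in H$, then at most one $\theta_j$ is nonzero, and $2\artanh(\sin\theta_1)\le\log(1+\|y\|^2)$.
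\end{lemma}

\begin{proof}
(a) The space $V+AV$ is the orthogonal sum of $V\cap AV$ and of planes, one for each $\theta_j>0$. The $j$th plane is spanned by principal vectors $v_j\in V$ and $v_j'\in AV$. It has orthonormal coordinates in which
\[
v_j=(\sin t_j,\cos t_j),\qquad v_j'=(\cos t_j,\sin t_j),\qquad t_j=\tfrac\pi4-\tfrac{\theta_j}2 .
\]
On this plane put
\[
I+Z:=\operatorname{diag}(1,\cot^2t_j),\qquad\text{where}\quad\cot^2t_j=\frac{1+\sin\theta_j}{1-\sin\theta_j},
\]
and put $Z:=0$ on the orthogonal complement of all the planes. Then $(I+Z)v_j'=(\cot t_j)v_j$, and the determinant is as stated. On the $j$th plane, $Z$ has norm $2\sin\theta_j/(1-\sin\theta_j)$, while $P_V-P_{AV}$ is $\sin\theta_j$ times a unitary operator. This gives the last inequality.

(b) The space $AV\cap y^\perp$ has codimension at most one in $AV$ and is contained in $V$. This proves the first claim. Put $\kappa:=1+\|y\|^2$. By the Kantorovich inequality, the angle between $v'\in AV$ and $(I+y\otimes y)v'\in V$ has sine at most $(\kappa-1)/(\kappa+1)$. By \eqref{sin}, the same bound holds for $\sin\theta_1$.
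\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Passing to a subsequence, we may assume that the sums converge to a finite limit. Then $\sup_n\theta_n<\pi/2$. Put $U_n:=A^{1/2}V_n$. Since $A$ and $A^{1/2}$ are bounded with dense range, $P_{AV_n}\to I$ and $P_{U_n}\to I$ strongly. The operators $Z_n$ that Lemma \ref{geom}(a) assigns to $V_n$ therefore tend to zero strongly.

Let $M_n$ be the restriction of $A^{1/2}Z_n^{1/2}$ to $V_n+AV_n$. Then
\[
B_n=A^{1/2}(I+Z_n)A^{1/2},\qquad B_nU_n=A^{1/2}(I+Z_n)AV_n=U_n,
\]
so Lemma \ref{half} applies. For $t>0$ we have $L_n(-t)=I+Z_n^{1/2}A(A+t)^{-1}Z_n^{1/2}\le I+Z_n$. Letting $t\downarrow0$ in \eqref{det} with $z=-t$ gives
\[
\int_0^\infty\xi_n\,d\nu\le\log\det(I+Z_n)=2\sum_j\artanh(\sin\theta_{n,j}).
\]
By Lemma \ref{half}(a), the lower limit of the left side is at least $2\omega(T)$.
\end{proof}

\section{Proof of Theorem \ref{th2}}

To attain the bound we need spaces whose canonical angles are asymptotically all equal and as small as possible. Step functions in the spectral variable miss the constant (Example \ref{mult}). We use instead the translates of
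\[
\varphi(x):=\frac1{2\pi}\int_{-2\pi}^{2\pi}\cos\frac t4\;e^{itx}\,dt=\frac{4\cos2\pi x}{\pi(1-16x^2)} .
\]
This is the classical band-limited function of least second moment; see Papoulis \cite{Pa}.

Put $\psi(x):=x\varphi(x)$. The Fourier transforms of $\varphi$ and $4\psi$ are supported in $[-2\pi,2\pi]$, where they have moduli $|\cos(t/4)|$ and $|\sin(t/4)|$. The $2\pi$-periodizations of their squared moduli equal $1$. Hence each of the systems
\[
\{\varphi(\cdot-j)\}_{j\in\mathbb Z},\qquad\{4\psi(\cdot-j)\}_{j\in\mathbb Z}
\]
is orthonormal. We have $\varphi(x)=O(x^{-2})$ at infinity, and Poisson summation gives $\sum_j\varphi(x-j)=1$. Finally,
\[
c_0:=\min_{|x|\le1/2}\varphi(x)>0,\qquad c_1:=\sup_x\sum_j|\varphi(x-j)|<\infty .
\]

\begin{lemma}\label{window}
Let $C\subseteq\mathbb R$ be compact, with Lebesgue measure $|C|$. Let $\mu$ be Lebesgue measure on $C$ or, if $|C|=0$, any finite measure on $C$. For each $\delta>0$ there are finite-dimensional spaces $V(h)\subseteq L^2(\mu)$, $h>0$, such that
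\[
\dist(\lambda v,V(h))\le(1+\delta)\frac h4\|v\|\qquad(v\in V(h))
\]
and, as $h\to0$,
\[
P_{V(h)}\to I\ \text{strongly},\qquad\limsup h\dim V(h)\le(1+\delta)|C| .
\]
\end{lemma}

\begin{proof}
If $|C|=0$, take the step functions on the grid of mesh $h/2$. The first two properties are immediate. The third holds because the length of the $h$-neighbourhood of $C$ tends to zero.

Now let $\mu$ be Lebesgue measure on $C$. For a small $\eta>0$ put
\[
\varphi_j(\lambda):=h^{-1/2}\varphi(\lambda/h-j),\qquad
J:=\Bigl\{j\in\mathbb Z:\frac1h\int_{\mathbb R\setminus C}|\varphi(\lambda/h-j)|\,d\lambda\le\eta\Bigr\},
\]
and let $V(h)$ be spanned by the restrictions to $C$ of the $\varphi_j$ with $j\in J$.

For $j\in J$, the interval of length $h$ centred at $jh$ meets $C$ in measure at least $(1-\eta/c_0)h$. Hence
\[
h\dim V(h)\le|C|/(1-\eta/c_0).
\]

Let $v=\sum_{j\in J}s_j\varphi_j$. By the Cauchy--Schwarz inequality,
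\[
|v(\lambda)|^2\le c_1h^{-1}\sum_{j\in J}|s_j|^2|\varphi(\lambda/h-j)| .
\]
Thus $\int_{\mathbb R\setminus C}|v|^2\le c_1\eta\|s\|^2$, and so $\|v\|_{L^2(C)}^2\ge(1-c_1\eta)\|s\|^2$. On the other hand,
\[
\lambda v-\sum_{j\in J}jh\,s_j\varphi_j=h^{1/2}\sum_{j\in J}s_j\psi(\lambda/h-j)
\]
has norm exactly $h\|s\|/4$ in $L^2(\mathbb R)$. Both required inequalities follow if $\eta$ is small enough in terms of $\delta$.

It remains to prove strong convergence. Let $f$ be continuous with compact support, and put $f_h(\lambda):=\sum_{j\in J}f(jh)\varphi(\lambda/h-j)$. Let $\lambda$ be a density point of $C$ and let $R>0$. Since $\varphi$ is bounded and integrable, every $j$ with $|\lambda/h-j|\le R$ belongs to $J$ once $h$ is small. The identity $\sum_j\varphi(x-j)=1$ and the decay of $\varphi$ then give $f_h(\lambda)\to f(\lambda)$. As $|f_h|\le c_1\|f\|_\infty$, dominated convergence gives $f_h\to f$ in $L^2(C)$. Such functions $f$ are dense.
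\end{proof}

The next lemma is a standard device for making subspaces nested.

\begin{lemma}\label{nest}
Let $V_n\subseteq H$ be finite-dimensional with $P_{V_n}\to I$ strongly, and let $0<\eta_n<1$. There are indices $n_1<n_2<\cdots$ and spaces $V_1'\subseteq V_2'\subseteq\cdots$ such that $\dim V_k'=\dim V_{n_k}$ and $\|P_{V_k'}-P_{V_{n_k}}\|\le\eta_{n_k}$.
\end{lemma}

\begin{proof}
Write $P_k:=P_{V_{n_k}}$. Once $n_k$ is chosen, take a positive $\varepsilon_k\le\frac12\min(\eta_{n_k},\varepsilon_{k-1})$, where $\varepsilon_0:=1$. Then take $n_{k+1}>n_k$ with $\|(I-P_{k+1})P_k\|\le\varepsilon_k$. The limit $R_k:=\lim_lP_lP_{l-1}\cdots P_k$ exists in norm and satisfies
\[
\|R_k-P_k\|\le2\varepsilon_k<1,\qquad R_k=R_{k+1}P_k .
\]
Let $V_k'$ be the range of $R_k$. These spaces increase and have the stated dimensions. Every unit vector of $V_{n_k}$ is within $2\varepsilon_k$ of $V_k'$. Since the dimensions are equal, this is the required estimate.
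\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(a) We have $\dim X_n\to\infty$. Along any subsequence on which $\theta_n\dim X_n$ is bounded, $\theta_n\to0$, and so
\[
\sum_j\artanh(\sin\theta_{n,j})\le(1+o(1))\,\theta_n\dim X_n .
\]
Now apply Theorem \ref{th1}.

(b) Fix $\delta>0$. By the spectral theorem, inner regularity, and the injectivity of $A$, we can write $H=\bigoplus_iL^2(C_i,\mu_i)$ with $A$ acting as multiplication by $\lambda$. Here each pair $(C_i,\mu_i)$ is as in Lemma \ref{window},
\[
C_i\subseteq[a_i,(1+\delta)a_i]\quad\text{with }a_i>0,\qquad\sum_i\nu(C_i)=4\omega(T).
\]
A given finite subset of $H$ is approximated as closely as we wish by the sum of finitely many of these summands. In each of them apply Lemma \ref{window} with mesh $a_ih$, and let $V$ be the sum of the resulting spaces. On the $i$th summand $\|Av\|\ge a_i\|v\|$, so \eqref{sin} gives
\[
\sin\theta(V)\le(1+\delta)h/4 .
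\]
Moreover,
\[
\limsup_{h\to0}h\dim V\le(1+\delta)\sum_i\frac{|C_i|}{a_i}\le4(1+\delta)^2\omega(T).
\]
Choose first $\delta$, then the summands, and then $h$. In this way we obtain $V_n\subseteq H$ with $P_{V_n}\to I$ strongly, $\theta(V_n)\to0$, and
\begin{equation}\label{upper}
\limsup_n\,(\dim V_n+n)\,\theta(V_n)\le\omega(T).
\end{equation}

Since $A$ is injective, $\theta(V)$ depends continuously on $P_V$ among spaces of a fixed finite dimension. Lemma \ref{nest}, with $\eta_n\to0$ sufficiently fast, lets us assume that the $V_n$ increase, while all three properties are retained.

Fix an orthonormal basis of $\mathcal N(T)$. Let $N_n$ be spanned by its first $n$ vectors, or by all of them if there are fewer. Then $X_n:=N_n\oplus V_n$ defines an increasing split LPA, which converges by \eqref{split}. By \eqref{upper} and part (a), $\theta_n\dim X_n\to\omega(T)$.
\end{proof}

\section{Proof of Theorem \ref{th3}}

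We first construct spaces of offset rank one. Polynomials work well on an interval that is almost filled by absolutely continuous spectrum. To treat several intervals without increasing the rank, we multiply their perturbation determinants.

\begin{lemma}\label{interval}
Let $\mu\ne0$ be a finite measure without atoms on $\Delta=[\alpha,\beta]\subseteq(0,\infty)$. Let $A$ be multiplication by $\lambda$ on $L^2(\mu)$, let $E:=\{m=1\}$, and let $U_n$ consist of the polynomials of degree less than $n$. There are vectors $w_n$, tending weakly to zero, such that $A+w_n\otimes w_n$ has its spectrum in $\Delta$ and leaves $U_n$ invariant. The corresponding spectral shift functions satisfy
\[
\limsup_n\int\xi_n\,d\nu\le\tfrac12\nu(E)+\nu(\Delta\setminus E).
\]
\end{lemma}

\begin{proof}
We use the usual ground state factorization of a Jacobi matrix. The orthonormal polynomials of $\mu$, with positive leading coefficients, satisfy
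\[
\lambda p_k=a_{k+1}p_{k+1}+b_kp_k+a_kp_{k-1},\qquad a_k>0\ \ (k\ge1),
\]
where the last term is absent for $k=0$. Their zeros lie in $(\alpha,\beta)$, so $q_k:=p_k(\beta)/p_{k-1}(\beta)>0$. Put
\[
w_k:=a_k^{1/2}\bigl(q_k^{1/2}p_{k-1}-q_k^{-1/2}p_k\bigr)\qquad(k\ge1).
\]
The recurrence at $\beta$ reads $\beta-b_k=a_{k+1}q_{k+1}+a_k/q_k$, with the same convention for $k=0$. Therefore
\[
\langle(\beta-A)f,f\rangle=\sum_{k\ge1}|\langle f,w_k\rangle|^2
\]
for every polynomial $f$. It follows that $\alpha\le A+w_n\otimes w_n\le\beta$. In particular the $w_n$ are bounded, and since $w_n\perp U_{n-1}$ they tend weakly to zero.

Adding $w_n\otimes w_n$ cancels the matrix entry $a_n$ between $p_{n-1}$ and $p_n$, so $U_n$ becomes invariant. The last assertion follows from Lemma \ref{half}(b) on $E$ and from $\xi_n\le1$ on $\Delta\setminus E$.
\end{proof}

\begin{lemma}\label{glue}
Suppose that $A$ has a cyclic vector and no eigenvalues, and that $E:=\{m=1\}$ satisfies $\nu(E)<\infty$. Let $\mathcal F\subseteq H$ be finite and let $\varepsilon>0$. There is a finite-dimensional space $V$ with $\dist(f,V)<\varepsilon$ for all $f\in\mathcal F$, such that at most one canonical angle between $V$ and $AV$ is nonzero and
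\[
\artanh(\sin\theta(V))\le\tfrac14\nu(E)+\varepsilon .
\]
\end{lemma}

\begin{proof}
Represent $A$ as multiplication by $\lambda$ on $L^2(\mu)$. The measure $\mu$ is carried by the union of $E$ and a Lebesgue null set. By regularity there is a compact $C\subseteq(0,\infty)$ with $\nu(C\setminus E)=0$, outside which every $f\in\mathcal F$ has norm less than $\varepsilon/2$. Cover $C$ by disjoint compact intervals $\Delta_1,\dots,\Delta_N\subseteq(0,\infty)$ whose union $\Delta$ satisfies $\nu(\Delta\setminus E)<\varepsilon$. Discard those of $\mu$-measure zero. We may now replace $H$ by $\bigoplus_iH_i$, where $H_i:=L^2(\mu|_{\Delta_i})$.

Apply Lemma \ref{interval} in each $H_i$ with the same $n$, which we omit from the notation. We obtain vectors $w_i$, operators $B_i:=A|_{H_i}+w_i\otimes w_i$, invariant spaces $U_i$, and scalar functions
\[
L_i(z)=1+\langle(A-z)^{-1}w_i,w_i\rangle=\exp\int_{\Delta_i}\frac{\xi_i(\lambda)}{\lambda-z}\,d\lambda,\qquad0\le\xi_i\le1 .
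\]
Off $\Delta_i$, the functions $L_i$ and $1/L_i$ are holomorphic and locally bounded, uniformly in $n$. They are positive on $\mathbb R\setminus\Delta_i$. Define
\[
L:=\prod_iL_i,\qquad g_i:=\prod_{k\ne i}L_k,\qquad w:=\bigoplus_ig_i^{1/2}w_i,\qquad B:=A+w\otimes w .
\]
The norm of $w$ is bounded in $n$.

\emph{Step 1: the determinant.} We claim that
\begin{equation}\label{prod}
1+\langle(A-z)^{-1}w,w\rangle=L(z).
\end{equation}
The difference of the two sides is holomorphic off $\Delta$ and vanishes at infinity. It extends holomorphically across each $\Delta_i$, because
\[
L(z)-\int_{\Delta_i}\frac{g_i(\lambda)|w_i(\lambda)|^2}{\lambda-z}\,d\mu
=g_i(z)+\int_{\Delta_i}\frac{g_i(z)-g_i(\lambda)}{\lambda-z}\,|w_i(\lambda)|^2\,d\mu .
\]
Liouville's theorem proves \eqref{prod}.

\emph{Step 2: an invariant subspace.} The space $U_i$ has a basis of eigenvectors of $B_i$. Let $u$ be one of them, with eigenvalue $\tau\in\Delta_i$. As $A$ has no eigenvalues, we can normalize $u$ by $\langle u,w_i\rangle=-1$, and then $u=w_i/(\lambda-\tau)$. Hence $\tilde u:=w/(\lambda-\tau)$ belongs to $H$. By dominated convergence and \eqref{prod}, as $t\downarrow0$,
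\[
L_i(\tau+it)\to1+\langle u,w_i\rangle=0,\qquad L(\tau+it)\to1+\langle\tilde u,w\rangle .
\]
Since $L=g_iL_i$, we get $\langle\tilde u,w\rangle=-1$, which means that $B\tilde u=\tau\tilde u$. Let $U$ be the span of the vectors $\tilde u$ obtained from all $i$. It is finite-dimensional and $B$-invariant.

\emph{Step 3: approximation.} Extend $u\mapsto\tilde u$ linearly to $U_i$. For every $u\in U_i$ we have $\tilde u=g_i^{1/2}u$ on $\Delta_i$, while for $\lambda\in\Delta\setminus\Delta_i$,
\begin{equation}\label{leak}
\tilde u(\lambda)=w(\lambda)\langle(B_i-\lambda)^{-1}u,w_i\rangle
=\frac{w(\lambda)}{L_i(\lambda)}\bigl\langle(A|_{H_i}-\lambda)^{-1}u,w_i\bigr\rangle .
\end{equation}
The first equality is checked on the eigenvectors. The second follows from $(B_i-\lambda)^{-1}w_i=(A|_{H_i}-\lambda)^{-1}w_i/L_i(\lambda)$.

By Montel's theorem, we may pass to a subsequence of $n$ along which each $g_i$ converges uniformly on $\Delta_i$ to a positive continuous function $g_i^\infty$. Given $f\in H_i$, take $u:=P_{U_i}\bigl((g_i^\infty)^{-1/2}f\bigr)$. Then $\tilde u\to f$ in $L^2(\mu|_{\Delta_i})$. As $n$ varies and $\lambda$ runs over $\Delta\setminus\Delta_i$, the vectors $(A|_{H_i}-\lambda)^{-1}u$ form a relatively compact set. Since $w_i$ tends weakly to zero, the last inner product in \eqref{leak} tends to zero uniformly in $\lambda$. Thus $\tilde u\to f$ in $H$, and so $P_U\to I$ strongly.

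\emph{Step 4: the angle.} On the present space $A$ is invertible. Put $V:=A^{-1/2}U$ and $y:=A^{-1/2}w$. Then $P_V\to I$ strongly. Since $B$ is invertible, $BU=U$, and this is equivalent to $(I+y\otimes y)AV=V$. By Lemma \ref{geom}(b), at most one canonical angle is nonzero, and by \eqref{prod},
\[
2\artanh(\sin\theta(V))\le\log(1+\|y\|^2)=\log L(0)=\sum_i\int\xi_i\,d\nu .
\]
By Lemma \ref{interval}, the right side has upper limit at most $\frac12\nu(E)+\varepsilon$. Any sufficiently large $n$ in the subsequence gives the required space.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(a) The inequalities follow from \eqref{stab}, Theorem \ref{th1}, and the identity $\sec\theta=\cosh(\artanh\sin\theta)$.

For the multiplicity, write $AV_n\subseteq V_n+R_n$ with $\dim R_n\le r$. Let $H_n$ be the smallest closed $A$-invariant subspace containing $R_n$. It reduces $A$. The space $P_{H_n^\perp}V_n$ is finite-dimensional and $A$-invariant, so it is spanned by eigenvectors.

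Suppose that the continuous part of $A$ has multiplicity greater than $r$. Then $A$ has a direct summand $K=L^2(\mu;\mathbb C^{r+1})$, where $\mu$ is a probability measure without atoms. Since $P_K$ annihilates eigenvectors, $P_KV_n\subseteq P_KH_n$. Let $s_1,\dots,s_r\in K$ span $P_KR_n$. Every function in $P_KH_n$ takes its value at almost every $\lambda$ in $\operatorname{span}\{s_1(\lambda),\dots,s_r(\lambda)\}$. This is a proper subspace of $\mathbb C^{r+1}$. The constant coordinate vectors $f_1,\dots,f_{r+1}\in K$ therefore satisfy
\[
\sum_{i=1}^{r+1}\dist(f_i,V_n)^2\ge\sum_{i=1}^{r+1}\dist(f_i,P_KV_n)^2\ge1
\]
for all $n$. This contradicts $P_{V_n}\to I$.

(b) We divide the spectrum into $r$ layers of equal size. For $1\le k\le r$, partition $\{m=k\}$ into sets $S_{k,j}$, $j\in\mathbb Z/r\mathbb Z$, of equal $\nu$-measure. For $l\in\mathbb Z/r\mathbb Z$ put
\[
E_l:=\bigcup_{k=1}^r\ \bigcup_{j=0}^{k-1}S_{k,l+j}.
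\]
Then $\sum_l\mathbf 1_{E_l}=m$ almost everywhere, and $\nu(E_l)=4\omega(T)/r$. So the absolutely continuous part of $A$ is multiplication by $\lambda$ on $\bigoplus_lL^2(E_l)$. The singular continuous part is multiplication by $\lambda$ on a sum $\bigoplus_lL^2(\mu_l)$ of $r$ spaces, some of which may be zero. Hence
\[
H\cong H_{\rm pp}\oplus\bigoplus_lL^2(\mathbf 1_{E_l}d\lambda+\mu_l),
\]
where $H_{\rm pp}$ is the closed span of the eigenvectors.

In each of the last $r$ summands that is nonzero, apply Lemma \ref{glue} with $\varepsilon=1/n$ to the first $n$ vectors of a fixed dense sequence. Let $V_n$ be the sum of the resulting spaces and of the span of the first $n$ vectors of an eigenbasis of $H_{\rm pp}$ (all of them, if there are fewer). The canonical angles of such an orthogonal sum are those of its summands. Thus
\[
r_n\le r,\qquad\artanh(\sin\theta(V_n))\le\frac{\omega(T)}r+\frac1n .
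\]
Put $X_n:=N_n\oplus V_n$, with $N_n$ as in the proof of Theorem \ref{th2}. By \eqref{split} this LPA converges, and by part (a) its constants tend to $\cosh(\omega(T)/r)$.
\end{proof}

\section{Examples and Remarks}

\begin{example}[A well-posed problem]\label{mult}
Let $(Tx)(t)=tx(t)$ on $L^2(1,\kappa)$, so that $\kappa>1$ is the condition number of $T$. Then $m=\mathbf 1_{(1,\kappa^2)}$ and $\omega(T)=\frac12\log\kappa$. The optimal value of $\liminf\theta_n\dim X_n$ is therefore $\frac12\log\kappa$.

For comparison, take step functions on the geometric mesh $\kappa^{j/n}$, $0\le j\le n$. On each cell the tangent of the canonical angle is the standard deviation of $t^2$ divided by its mean. This gives $n\theta_n\to(\log\kappa)/\sqrt3$, which exceeds the optimum by the factor $2/\sqrt3$.

Among all LPAs of offset rank at most $r$, the best limit of $\|T_n^\dagger T\|$ is
\[
\tfrac12\bigl(\kappa^{1/(2r)}+\kappa^{-1/(2r)}\bigr).
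\]
\end{example}

\begin{example}[Deconvolution]\label{deconv}
Let $T$ be convolution with $e^{-t^2}$ or with $e^{-|t|}$ on $L^2(\mathbb R)$. The symbol is smooth, even and positive, and on $(0,\infty)$ it has negative derivative and tends to zero. Hence $m=2$ on $(0,\|T\|^2)$, and $\omega(T)=\infty$.

Convergent LPAs with $\theta_n\to0$ exist by Theorem \ref{th2}, but every LPA has $\theta_n\dim X_n\to\infty$. By Theorem \ref{th1} and \eqref{stab}, every convergent LPA has $r_n\to\infty$. By Theorem \ref{th3}(a), every LPA of bounded offset rank has $\|T_n^\dagger T\|\to\infty$, so that $\{T_n^\dagger Tx\}$ is unbounded for some $x$. This applies to every orthonormal basis in which $T^*T$ is banded. It also applies to every sequence of block Krylov spaces of $T^*T$ with a fixed finite cyclic set of starting vectors.
\end{example}

\begin{remark}
Seidman's example, as presented in \cite[Section 4]{DD}, has offset rank one. Its operator is compact, so $\omega(T)=0$, and a different choice of spaces removes the offset altogether. In Example \ref{deconv} no choice of bounded offset rank restores convergence.
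\end{remark}

Shifting the spectrum far to the right turns offset angles into commutators. Below, $\|\cdot\|_1$ is the trace norm.

\begin{corollary}\label{cor}
Let $D$ be a bounded self-adjoint operator on a separable infinite-dimensional complex Hilbert space, with absolutely continuous multiplicity $m_D$. Over all sequences of finite-rank orthogonal projections $P_n\to I$ (strongly),
\[
\min\liminf_n\|[D,P_n]\|_1=2\min\liminf_n\bigl(\rank P_n\cdot\|[D,P_n]\|\bigr)=\frac12\int m_D\,d\lambda .
\]
\end{corollary}

\begin{proof}
Put $O_n:=(I-P_n)DP_n$. Then
\[
\|[D,P_n]\|_1=2\|O_n\|_1\le2\rank P_n\cdot\|O_n\|,\qquad\|O_n\|=\|[D,P_n]\| .
\]
For $c>\|D\|$ take $T:=(D+c)^{1/2}$, and let $X_n$ be the range of $P_n$. The numbers $\tan\theta_{n,j}$ are the singular values of $O_n\bigl(P_n(D+c)|_{X_n}\bigr)^{-1}$. Since $\artanh(\sin\theta)\le\tan\theta$, Theorem \ref{th1} gives
\[
\liminf_n\|O_n\|_1\ge(c-\|D\|)\,\omega(T)\ge\frac{c-\|D\|}{c+\|D\|}\cdot\frac14\int m_D\,d\lambda .
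\]
Let $c\to\infty$. Conversely, repeat the construction in the proof of Theorem \ref{th2}(b) for $D$, using the same mesh $h$ in every summand. Lemma \ref{window} then yields projections with $\limsup_n\rank P_n\cdot\|O_n\|\le\frac14\int m_D\,d\lambda$.
\end{proof}

\begin{remark}
Voiculescu's value for positive contractions is $\frac1\pi\int m_D\,d\lambda$. Requiring the approximate unit to consist of projections thus costs exactly the factor $\pi/2$.
\end{remark}

\section{Conclusions}

Du and Du showed that the offset angles of an LPA control its stability. We have shown that the best offset angles available for an operator are determined by the spectral type of $T^*T$. The table lists the least value of $\liminf\theta_n\dim X_n$, and the least value of $\liminf\|T_n^\dagger T\|$ under the constraint $r_n\le r$.
\[
\begin{tabular}{|l|c|c|}
\hline
Spectrum of $A$ & $\theta_n\dim X_n$ & $\|T_n^\dagger T\|$ with $r_n\le r$\\ \hline
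Pure point & $0$ & $1$\\ \hline
Singular continuous, multiplicity $\le r$ & $0$ & $1$\\ \hline
Continuous multiplicity $\le r$, $\omega(T)<\infty$ & $\omega(T)$ & $\cosh(\omega(T)/r)$\\ \hline
Continuous multiplicity $\le r$, $\omega(T)=\infty$ & $\infty$ & $\infty$\\ \hline
Continuous multiplicity $>r$ & $\omega(T)$ & no such LPA\\ \hline
\end{tabular}
\]

The kernel of $T$ affects neither optimum, which agrees with the separation between kernel approximability and offset angle in \cite{DD}. We have not determined the best value of $\limsup n\theta_n$ when the spaces must be nested and also satisfy $\dim X_n=n$ for every $n$. Theorem \ref{th2}(a) shows that it is at least $\omega(T)$.

\end{document}
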